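\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bT}{\bar{\Theta}}
\newcommand{\ep}{\varepsilon}
\newcommand{\UA}{\mathrm{U}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}

\title{Returning to the Initialization: a Short Proof of\\ Global Convergence for Mean-field Res-Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang, Lee, Yang, and Zhang proved that if the neural feature flow of an infinitely wide Residual Network (Res-Net) converges, then its loss tends to the global minimum. Their proof shows that the first-layer weights keep full support during training, by combining a regularity theorem for the flow with Brouwer's fixed-point theorem. We give a self-contained proof of about one page that needs neither. The limiting features lie within a bounded distance of the \emph{initial} first-layer features, so full support is required only at time zero, where it is a hypothesis. We also cover the variant in which universal approximation is assumed for just one size of perturbation. There we keep the fixed-point step and obtain the required continuity from a single Gr\"onwall inequality.
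\end{abstract}

\tableofcontents

\section{Introduction}
The training loss of a neural network is not convex, and yet gradient methods often minimize it when the network is wide. Two scaling limits have been used to explain this.
\begin{enumerate}[(i)]
\item In the kernel regime \cite{JGH18,DZPS19}, the weights barely move. The Gram matrix that drives the dynamics is non-degenerate because it stays close to its initial value.
\item In the mean-field regime \cite{MMN18,CB18,NP20}, the weights move by amounts of order one. One must then rule out that the hidden units lose their diversity before the loss is minimized.
\end{enumerate}

Fang, Lee, Yang, and Zhang \cite{FLYZ} described the mean-field training of deep networks by a system of equations named the \emph{neural feature flow}. Their main result \cite[Theorem 11]{FLYZ} concerns Res-Nets of any finite depth: if the last hidden features and the output weights converge, then the loss tends to its global minimum. The central hypothesis is a strong universal approximation property. It says that the Gram matrix of the first layer remains positive definite when the features are perturbed by a bounded function.

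This paper gives a shorter proof. In \cite{FLYZ}, the bounded perturbation is the sum of the residual branches, and the motion of the first layer is handled by a separate topological argument. We observe that \emph{the whole effect of training is a bounded perturbation as well}. Up to any finite time, the first-layer weights move at bounded speed. After a large time, the last hidden features hardly move, since they converge uniformly. The universal approximation property therefore applies directly to the limit of the flow.

\subsection{Contributions}
\begin{enumerate}[(1)]
\item We prove \cite[Theorem 11]{FLYZ} without a fixed-point theorem, without continuity of the flow in its initial data, and without tracking supports in time (Theorem~\ref{thm:main}).
\item The original proof also applies when universal approximation is known only for perturbations as large as the residual branches. We recover this variant with one more lemma (Theorem~\ref{thm:one}), so no case of the original result is lost.
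\end{enumerate}
No result of \cite{FLYZ} is used in the proofs.

\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. The maximum norm of a vector is $|\cdot|$, its Euclidean norm is $\|\cdot\|_2$, and $\odot$ is the entrywise product. Scalar functions act on vectors entrywise. The standard Gaussian measure on $\RR^d$ is $\gamma$. A random vector in $\RR^d$ has \emph{full support} if it lies in each nonempty open set with positive probability. Numbered references to \cite{FLYZ} follow the arXiv version of July 2020.

\section{Discussions on Global Convergence Proofs}
\subsection{Challenges on Preserving Diversity}
The usual strategy, which goes back to Chizat and Bach \cite{CB18}, is to show that a support condition on the initialization survives for all finite times, and to apply it when the flow is close to its limit. For three-layer networks, Nguyen and Pham \cite{NP20,PN21} do this with algebraic topology, and they use universal approximation to deduce optimality. For deeper networks with a suitably correlated initialization, they reverse time in auxiliary flows on function spaces \cite{PN20}. The recent work of Petit, Poon, and Peyr\'e \cite{PPP26} on shallow models uses the fact that the flow is a homeomorphism. These results concern other architectures. For the Res-Net theorem, the proof in \cite{FLYZ} is the only one we know.

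\subsection{Comparisons of Proofs}
The argument in \cite[Appendices C and E]{FLYZ} has four parts.
\begin{enumerate}[(a)]
\item The gradients are bounded on finite time intervals.
\item The flow is locally Lipschitz in the initial position of a unit. This is the longest part. It sets up a Picard map on a complete space of trajectories with a weighted metric, proves a contraction estimate, and constructs a closed invariant set of locally Lipschitz trajectories.
\item By (a), (b), and Brouwer's theorem, the first-layer weights fill $\RR^d$ at each finite time.
\item A right inverse of this surjection defines a perturbation to which universal approximation is applied. An instability argument, which uses (b) again, concludes.
\end{enumerate}
Our proof of Theorem~\ref{thm:main} removes (b), (c), and the right inverse. We retain the backward induction behind (a), as Lemma~\ref{lem:speed}, and the idea of reading optimality from the gradient of the output weights. Universal approximation is already applied at time zero in \cite[Appendix D]{FLYZ}, to the Gram matrices of the untrained network. What is new here is that the initial weights also control the trained network.

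Our proof of Theorem~\ref{thm:one} retains the Brouwer argument (c) and replaces (b) by a direct comparison of two units. In that comparison a unit is described by its incoming and outgoing weights, as in \cite{PN20}.

\section{Res-Net Formulation and Training Dynamics}
\subsection{Continuous Res-Net}
We recall the model of \cite[Section 6]{FLYZ}. The data are $(x^n,y^n)$ for $n\in[N]$, and $X\in\RR^{N\times d}$ is the matrix with rows $x^n$. There are $L\ge2$ hidden layers. Units joined by skip connections form a \emph{path}, which is labeled by its initial first-layer weight and its initial residuals:
\[
\Theta=(v_1,\alpha_2,\dots,\alpha_L)\in\RR^d\times(\RR^N)^{L-1}.
\]
The labels have law $p$, with support $\Omega$. We regard functions of $\Theta$ as random variables on $(\Omega,p)$. For $\ell\in[2:L]$, the weight from layer $\ell-1$ of the path $\Theta$ to layer $\ell$ of the path $\bT$ is $v_\ell(\Theta,\bT)$. The output weight is $v_{L+1}(\Theta)$. With activations $h_1$ and $h_2$, the features $\beta_\ell$, the residuals $\alpha_\ell$, and the output $\beta_{L+1}$ satisfy
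\begin{align}
\beta_\ell&=\tfrac1d Xv_1+\sum_{k=2}^{\ell}h_2(\alpha_k), &&\ell\in[L],\label{eq:beta}\\
\alpha_\ell(\Theta)&=\int v_\ell(\bT,\Theta)\,h_1(\beta_{\ell-1}(\bT))\,dp(\bT), &&\ell\in[2:L],\label{eq:alpha}\\
\beta_{L+1}&=\int v_{L+1}\,h_1(\beta_L)\,dp.\label{eq:out}
\end{align}
The training loss is $\cL=\frac1N\sum_{n=1}^N\phi(\beta_{L+1}(n),y^n)$.

\subsection{Neural Feature Flow}
Let $\phi'$ be the derivative of $\phi$ in its first argument, and define $r\in\RR^N$ by $r(n)=\phi'(\beta_{L+1}(n),y^n)$. Back-propagation gives the following $\RR^N$-valued functions of a path, where $\ell\in[2:L]$:
\begin{equation}\label{eq:back}
\begin{gathered}
D_L=v_{L+1}\,r\odot h_1'(\beta_L),\qquad E_\ell=D_\ell\odot h_2'(\alpha_\ell),\\
D_{\ell-1}=D_\ell+h_1'(\beta_{\ell-1})\odot\int v_\ell(\cdot,\bT)\,E_\ell(\bT)\,dp(\bT).
\end{gathered}
\end{equation}
Time is written as a superscript, and is omitted when there is no ambiguity.

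\begin{definition}[Neural Feature Flow {\cite[Definition 3]{FLYZ}}]
A neural feature flow is a jointly measurable family of weights, residuals, and features, indexed by $t\ge0$, that starts from a continuous Res-Net and solves the following equations in integral form for all $\Theta,\bT\in\Omega$ and $\ell\in[2:L]$. The output is given by \eqref{eq:out}. The weights obey
\begin{equation}\label{eq:flow}
\begin{gathered}
\partial_tv_1=-\tfrac1NX^\top D_1,\qquad \partial_tv_{L+1}=-\tfrac1N\ip{r}{h_1(\beta_L)},\\
\partial_tv_\ell(\Theta,\bT)=-\tfrac1N\ip{E_\ell(\bT)}{h_1(\beta_{\ell-1}(\Theta))},
\end{gathered}
\end{equation}
and the features and residuals follow them by the chain rule:
\begin{equation}\label{eq:chain}
\begin{gathered}
\partial_t\beta_1=\tfrac1dX\partial_tv_1,\qquad \partial_t\beta_\ell=\partial_t\beta_{\ell-1}+h_2'(\alpha_\ell)\odot\partial_t\alpha_\ell,\\
\partial_t\alpha_\ell(\Theta)=\int\partial_t\big[v_\ell(\bT,\Theta)\,h_1(\beta_{\ell-1}(\bT))\big]\,dp(\bT).
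\end{gathered}
\end{equation}
\end{definition}
Integrating the first line of \eqref{eq:chain} shows that \eqref{eq:beta} holds at all times. Our results apply to any solution. Existence and uniqueness are a separate statement \cite[Theorem 6]{FLYZ}, which we do not need.

\section{Analysis of the Flow}
\subsection{Assumptions}
The following are Assumptions 5--8 of \cite{FLYZ}.

\begin{assumption}[Activations and Loss]\label{as:smooth}
We have $|h_1|,|h_2|\le L_1$. The derivatives $h_1'$, $h_2'$, and $\phi'(\cdot,y)$ are bounded and Lipschitz, uniformly in $y$.
\end{assumption}

\begin{assumption}[Initial Weights]\label{as:init}
The law $p$ is sub-gaussian, and there is a constant $K$ such that the following hold on $\Omega$ for $\ell\in[2:L]$.
\begin{enumerate}[(a)]
\item $|v^0_{L+1}|\le K$ and $|v^0_\ell(\Theta,\bT)|\le K(1+|\bT|)$.
\item $v_{L+1}^0$ is $K$-Lipschitz, and whenever $|\Theta-\Theta'|\le1$ and $|\bT-\bT'|\le1$,
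\[
|v^0_\ell(\Theta,\bT)-v^0_\ell(\Theta',\bT')|\le K(1+|\bT|)\big(|\Theta-\Theta'|+|\bT-\bT'|\big).
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Initial Support]\label{as:supp}
There is a continuous $f_1:\RR^d\to(\RR^N)^{L-1}$ with $(w,f_1(w))\in\Omega$ for all $w\in\RR^d$.
\end{assumption}

For $B\ge0$, let $\UA(B)$ be the following property: there is $\lambda_B>0$ such that, for every Borel function $f:\RR^d\to[-B,B]^N$ and every $a\in\RR^N$,
\begin{equation}\label{eq:ua}
\int\ip{a}{h_1\big(\tfrac1dXw+f(w)\big)}^2d\gamma(w)\ge\lambda_B\|a\|_2^2.
\end{equation}

\begin{assumption}[Strong Universal Approximation]\label{as:ua}
$\UA(B)$ holds for each $B\ge0$.
\end{assumption}

In \cite[Assumption 8]{FLYZ}, the bound $B$ is called $C_B$. It is not tied to the other parameters, and the eigenvalue bound may depend on it, as above. One could instead fix a single sufficiently large $B$, as the examples in \cite[Lemma 1(i)]{FLYZ} require. Theorem~\ref{thm:one} treats that reading. Assumption~\ref{as:ua} itself covers $\tanh$ and the logistic function, by the next proposition, which is not needed for the theorems.

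\begin{proposition}\label{prop:sigmoid}
If the inputs $x^n$ are nonzero and pairwise non-parallel, and $h_1$ is continuous with distinct finite limits at $\pm\infty$, then Assumption~\ref{as:ua} holds.
\end{proposition}

\subsection{Reaching the Global Minimum}
We can now state \cite[Theorem 11]{FLYZ}.\footnote{We correct three misprints: the factor $1/N$ in \eqref{eq:goal}, the transpose in \eqref{eq:flow}, and the order of the arguments of $v_\ell$ in \eqref{eq:alpha}, which we match to the flow equations of \cite{FLYZ}.}

\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:ua} hold, and let $\phi$ be convex in its first argument. Suppose that a neural feature flow satisfies
\begin{equation}\label{eq:conv}
\|\beta_L^t-\beta_L^\infty\|_{L^\infty(p)}\to0\quad\text{and}\quad\|v_{L+1}^t-v_{L+1}^\infty\|_{L^1(p)}\to0\qquad(t\to\infty)
\end{equation}
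for some functions $\beta_L^\infty$ and $v_{L+1}^\infty$. Then
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\cL^t=\frac1N\sum_{n=1}^N\min_{z\in\RR}\phi(z,y^n).
\end{equation}
\end{theorem}

The proof has three steps. Since the output weights converge, their limiting velocity $-\frac1N\ip{r^\infty}{h_1(\beta_L^\infty)}$ vanishes. Next, $\beta_L^\infty$ is a bounded perturbation of $\frac1dXv_1^0$. Universal approximation then forces $r^\infty=0$. From Assumptions \ref{as:init} and \ref{as:supp}, the proof uses only the bounds in Assumption~\ref{as:init}(a), the finite first moment of $p$, and the full support of $v_1^0$.

\begin{theorem}[One Size of Perturbation]\label{thm:one}
Theorem~\ref{thm:main} remains true if Assumption~\ref{as:ua} is replaced by $\UA(B)$ for the single value $B=(L-1)L_1$.
\end{theorem}

\section{Conclusions and Future Directions}
When the features of a mean-field Res-Net converge uniformly, they stay within a bounded distance of the initial first layer. Under strong universal approximation, this fact gives global optimality. Two questions remain.
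\begin{enumerate}[(A)]
\item Can the fixed-point theorem be removed from the proof of Theorem~\ref{thm:one} too?
\item As in \cite{FLYZ}, the convergence \eqref{eq:conv} is a hypothesis. For which activations and losses can it be proved?
\end{enumerate}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Proof of the Theorem}
Assumptions \ref{as:smooth}--\ref{as:supp} are in force in Appendices \ref{app:main} and \ref{app:one}. We use two lemmas, proved in the next subsection.

\begin{lemma}[Bounded Speed]\label{lem:speed}
For each $T<\infty$, all the functions $D_\ell$, $E_\ell$, and $\partial_tv_\ell$ are bounded, uniformly over the paths and over $t\in[0,T]$.
\end{lemma}

\begin{lemma}[Random Perturbations]\label{lem:ua}
Suppose that $\UA(B)$ holds. Let $W\in\RR^d$ and $Y\in\RR^N$ be random vectors such that $W$ has full support and $|Y-\frac1dXW|\le B$ almost surely. Then, for every $a\in\RR^N$,
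\[
\sqrt{\lambda_B}\,\|a\|_2\le\big\|\ip{a}{h_1(Y)}\big\|_{L^\infty}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the limit is stationary.} Since $h_1$ is bounded and Lipschitz, \eqref{eq:out} and \eqref{eq:conv} show that $\beta_{L+1}^t$ has a limit $\beta_{L+1}^\infty\in\RR^N$. Hence $r^t\to r^\infty$, where $r^\infty(n)=\phi'(\beta_{L+1}^\infty(n),y^n)$. By \eqref{eq:flow},
\[
N\big(v_{L+1}^t-v_{L+1}^{t+1}\big)=\int_t^{t+1}\ip{r^s}{h_1(\beta_L^s)}ds.
\]
Taking limits in $L^1(p)$ on both sides as $t\to\infty$ gives
\begin{equation}\label{eq:stat}
\ip{r^\infty}{h_1(\beta_L^\infty)}=0\quad\text{almost surely.}
\end{equation}

\emph{Step 2: training is a bounded perturbation.} Choose $T$ with $\|\beta_L^T-\beta_L^\infty\|_{L^\infty(p)}\le1$. By \eqref{eq:beta} at time $T$ and Lemma~\ref{lem:speed}, there is a constant $B$ such that, almost surely,
\[
\big|\beta_L^\infty-\tfrac1dXv_1^0\big|\le1+(L-1)L_1+\tfrac1d\big|X(v_1^T-v_1^0)\big|\le B.
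\]

\emph{Step 3: the limit is optimal.} By Assumption~\ref{as:supp}, the initial weight $v_1^0$ has full support. Lemma~\ref{lem:ua} with $(W,Y,a)=(v_1^0,\beta_L^\infty,r^\infty)$ and \eqref{eq:stat} give $r^\infty=0$. By convexity, $\beta_{L+1}^\infty(n)$ minimizes $\phi(\cdot,y^n)$ for every $n$. Since $\beta_{L+1}^t\to\beta_{L+1}^\infty$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:speed}]
All bounds below are uniform over the paths and over $t\in[0,T]$. Since $r$ and $h_1$ are bounded, so is $\partial_tv_{L+1}$, and hence so are $v_{L+1}$ and $D_L$. Suppose that $D_\ell$ is bounded for some $\ell\in[2:L]$. Then $E_\ell$ and $\partial_tv_\ell$ are bounded by \eqref{eq:back} and \eqref{eq:flow}. With Assumption~\ref{as:init}(a), this gives a constant $C$ such that
\begin{equation}\label{eq:growth}
|v_\ell^t(\Theta,\bT)|\le C(1+|\bT|).
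\end{equation}
The right-hand side is $p$-integrable, so $D_{\ell-1}$ is bounded by \eqref{eq:back}. By induction $D_1$ is bounded, and therefore so is $\partial_tv_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ua}]
Put $g(z)=|\ip{a}{h_1(z)}|$ and $\ep_0=\|g(Y)\|_{L^\infty}$. Since $g$ is Lipschitz, the function
\[
m(w)=\min_{|u|\le B}g\big(\tfrac1dXw+u\big)
\]
is continuous. Almost surely $m(W)\le g(Y)\le\ep_0$. As $W$ has full support, $m\le\ep_0$ on all of $\RR^d$.

Fix $\ep>\ep_0$ and a dense sequence $(u_k)$ in $[-B,B]^N$. The open sets $O_k=\{w:g(\frac1dXw+u_k)<\ep\}$ then cover $\RR^d$. Set $f(w)=u_k$ for the least $k$ with $w\in O_k$. This function is Borel, and \eqref{eq:ua} gives $\lambda_B\|a\|_2^2\le\ep^2$. Now let $\ep\downarrow\ep_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:one}}\label{app:one}
\subsection{Proof of the Theorem}
With only one value of $B$ available, we apply Lemma~\ref{lem:ua} at large times. This requires the following fact.

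\begin{lemma}\label{lem:supp}
For each $T<\infty$, the weight $v_1^T$ has full support.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Step 1 above did not use Assumption~\ref{as:ua}, so \eqref{eq:stat} holds. By \eqref{eq:beta}, we have $|\beta_L^t-\frac1dXv_1^t|\le(L-1)L_1=B$. Lemmas \ref{lem:ua} and \ref{lem:supp} give, for every $t$,
\[
\sqrt{\lambda_B}\,\|r^\infty\|_2\le\big\|\ip{r^\infty}{h_1(\beta_L^t)}\big\|_{L^\infty(p)}.
\]
The right-hand side tends to zero by \eqref{eq:conv} and \eqref{eq:stat}. Thus $r^\infty=0$, and we conclude as in Step 3.
\end{proof}

\subsection{Proof of Lemma \ref{lem:supp}}
\begin{proof}
Throughout, $t\in[0,T]$, and $C$ denotes constants that do not depend on $t$ or on the paths.

We first check that \eqref{eq:alpha} holds at time $t$. The bound $|\partial_t\beta_\ell(\Theta)|\le C(1+|\Theta|)$ is true for $\ell=1$ by Lemma~\ref{lem:speed}. If it is true for $\ell-1$, then Lemma~\ref{lem:speed} and \eqref{eq:growth} bound the integrand in \eqref{eq:chain} by $C(1+|\Theta|)(1+|\bT|)$, so it is true for $\ell$. By Fubini's theorem, the last line of \eqref{eq:chain} therefore integrates to \eqref{eq:alpha}.

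Next we show that $v_1^T$ is continuous on $\Omega$. Fix $\Theta,\Theta'\in\Omega$ with $|\Theta-\Theta'|\le1$. Write $\delta F=F(\Theta)-F(\Theta')$, and set
\[
\Delta=|\delta v_1|+|\delta v_{L+1}|+\sum_{\ell=2}^L\Big(\|v_\ell(\cdot,\Theta)-v_\ell(\cdot,\Theta')\|_{L^1(p)}+\|v_\ell(\Theta,\cdot)-v_\ell(\Theta',\cdot)\|_{L^1(p)}\Big).
\]
This is a continuous function of $t$ by Lemma~\ref{lem:speed}. Since $h_1$ is bounded, \eqref{eq:alpha} gives $|\delta\alpha_\ell|\le C\Delta$, and then \eqref{eq:beta} gives $|\delta\beta_\ell|\le C\Delta$. Since $E_\ell$ is bounded, the values of the integral in \eqref{eq:back} at $\Theta$ and $\Theta'$ also differ by at most $C\Delta$. That integral and the other factors in \eqref{eq:back} are bounded, $h_1'$ and $h_2'$ are Lipschitz, and $r$ does not depend on the path. Downward induction on $\ell$ thus gives $|\delta D_\ell|\le C\Delta$ and $|\delta E_\ell|\le C\Delta$. Inserting these bounds in \eqref{eq:flow}, we obtain
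\[
\Delta^t\le\Delta^0+C\int_0^t\Delta^s\,ds.
\]
By Gr\"onwall's inequality and Assumption~\ref{as:init}(b), $|\delta v_1^T|\le C\Delta^0\le C(1+|\Theta|)\,|\Theta-\Theta'|$.

The last step is that of \cite[Appendix E]{FLYZ}. The map $\psi(w)=v_1^T(w,f_1(w))$ is continuous, and $|\psi(w)-w|\le C$ by Lemma~\ref{lem:speed}. Given $w_0\in\RR^d$, the map $w\mapsto w_0+w-\psi(w)$ sends the cube $\{w:|w-w_0|\le C\}$ into itself. Brouwer's theorem states that a continuous self-map of a closed cube has a fixed point, and at this point $\psi(w)=w_0$. Thus $v_1^T:\Omega\to\RR^d$ is continuous and onto. The preimage of a nonempty open set is a nonempty relatively open subset of the support $\Omega$, so it has positive measure.
\end{proof}

\section{Additional Results}
\begin{proof}[Proof of Proposition~\ref{prop:sigmoid}]
We use the familiar device of crossing one data hyperplane at a time; compare \cite[Theorem 3.1]{DZPS19}. Let $\kappa=|h_1(+\infty)-h_1(-\infty)|>0$. For each $n$, choose a point orthogonal to $x^n$ and to no other input. Moving it slightly along $\pm x^n$ gives points $w_n^\pm$ such that $Xw_n^+$ and $Xw_n^-$ have no zero entries and differ in sign only in entry $n$. The vectors $A_n^\pm=\lim_{s\to\infty}h_1(sXw_n^\pm)$ then differ only in entry $n$, and there by $\kappa$. Given $B$, fix $s$ so large that, for all $n$ and both signs,
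\[
\big\|h_1\big(\tfrac1dXw+u\big)-A_n^\pm\big\|_2\le\frac{\kappa}{4\sqrt N}\qquad\text{whenever }|w-sw_n^\pm|\le1\text{ and }|u|\le B.
\]
If $\|a\|_2=1$, then $|a(n)|\ge1/\sqrt N$ for some $n$, and so $|\langle a,A_n^\pm\rangle|\ge\kappa/(2\sqrt N)$ for one of the two signs. On the corresponding cube $\{w:|w-sw_n^\pm|\le1\}$, the integrand in \eqref{eq:ua} is at least $\kappa^2/(16N)$, whatever $f$ is. We may take $\lambda_B$ to be this number times the least $\gamma$-measure of the $2N$ cubes.
\end{proof}

\end{document}
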